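# A Short Proof That Mean Based Bandit Algorithms Are Vulnerable

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Kumar and Abernethy showed that every mean based bandit algorithm with sublinear regret can be driven to linear regret by an adversary who corrupts $o(T)$ rounds and never sees the algorithm's choices. We give a short, self-contained proof of this theorem. It consists of Markov's inequality, a two-case bound on averages, and one coupling invariant. The proof also yields a stronger conclusion. A single two-armed instance works for every such algorithm, and under our attack the algorithm pulls the worse arm in all but $o(T)$ rounds with probability $1-o(1)$.

## 1 Introduction

A multi-armed bandit algorithm repeatedly chooses an arm and learns only the reward of that arm. Many algorithms for stochastic rewards keep just two numbers per arm: how often it was pulled and what it paid on average. It is natural to ask whether such an algorithm can survive a small amount of corrupted data.

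Jun et al. [2018] and Liu and Shroff [2019] design attacks for an adversary who sees the chosen arm before altering its reward. Lykouris et al. [2018] and Gupta et al. [2019] design robust algorithms against a weaker adversary, who must alter the rewards first. Xu et al. [2021] showed that the weaker adversary already defeats every *mean based* algorithm with sublinear regret. These are the algorithms that depend monotonically on the two numbers above.

The only proof of this theorem that we know of is the original one [Xu et al., 2021, Appendix A.1], and we keep two of its ideas. The first is the plan of the attack: give the best arm many poor samples, promote the target arm, and stop. The second is to compare the remaining rounds with an uncorrupted run on a deterministic instance. Our proof is simpler in three ways.

First, the original attack opens with zero rewards, labels the arms according to how the algorithm breaks this tie, and continues on an event of probability at least $1/2$. We open with modest rewards under which the best arm is still the best. The regret guarantee then makes the algorithm pull that arm.

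Second, the original proof needs the algorithm to switch to the target arm in the second phase. For this it analyzes an additional corrupted instance, which becomes the bad instance if the switch is too slow. We need no information about the algorithm's behavior in that phase. Whichever arm it pulls, a gap opens between the empirical means.

Third, the original comparison replaces $T/2$ transition kernels one at a time and estimates the effect of each replacement. This is the longest part of that proof. We drive the two runs with the same random numbers and check that one counter cannot pass another. As our rewards are deterministic, Hoeffding's inequality is not needed either.

The tools we use are standard. Imitating another stochastic instance in the opening rounds also underlies a lower bound of Lykouris et al. [2018]. Monotone coupling is classical [Lindvall, 1992], and Lamberton et al. [2004] apply it to a two-armed bandit algorithm. Gupta et al. [2026, proof of Lemma 4.2] use a similar induction on the pull counts of two coupled runs of a particular algorithm.

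## 2 Preliminaries

We use the model of Xu et al. [2021]. An instance assigns to each arm $i$ a reward distribution on $[0,1]$ with mean $\mu_i$. In each round $t=1,\dots,T$, a reward vector is drawn, and the adversary may replace it by another vector with entries in $[0,1]$. The algorithm then draws an arm $I^t$ and sees that arm's entry. The algorithm may know $T$. The *corruption level* is the number of rounds in which the vector is changed. A run without corruption is *clean*.

**Definition 1** (Regret). $R(T)=T\max_i\mu_i-\sum_{t=1}^T\mu_{I^t}$. *An algorithm has sublinear regret if its clean runs satisfy $\mathbb E R(T)=o(T)$ on each fixed instance.*

Let $n_i$ be the number of pulls of arm $i$ so far, and let $\bar\mu_i$ be the average of the rewards observed on those pulls.

**Definition 2** (Mean based algorithms). *An algorithm is mean based if, for each horizon $T$, its probability of pulling any arm $i$*

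1. *is a function of the counts and empirical means of the arms;*
2. *is nondecreasing in $\bar\mu_i$, with the other arguments fixed;*
3. *is nonincreasing in $n_i$, with the other arguments fixed, whenever $\bar\mu_i<\max_j\bar\mu_j$.*

The counts determine the round, since $t=1+\sum_i n_i$. Condition 3 therefore compares different rounds, and this is how the original proof uses it. Remark 1 covers the variant in which $t$ is held fixed and the other count changes instead. We use conditions 2 and 3 only when every arm has been pulled, so no convention about unpulled arms is needed.

The theorem asks for one bad instance. As in the original proof, ours has two arms. Write $p(n_1,\bar\mu_1,n_2,\bar\mu_2)$ for the probability of pulling arm 1. Then

$$
p(n_1,\bar\mu_1,n_2,\bar\mu_2)\le p(j,u,n_2,v)
\qquad\text{if } 1\le j\le n_1,\quad n_2\ge1,\quad \bar\mu_1\le u<v\le\bar\mu_2. \tag{1}
$$

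To see this, raise $\bar\mu_1$ to $u$, then lower $\bar\mu_2$ to $v$, then lower $n_1$ to $j$. These changes cannot decrease $p$, by condition 2 for arm 1, condition 2 for arm 2, and condition 3, respectively.

## 3 The Observation-Free Attack

From now on **we measure rewards and empirical means in sixths**, so that they lie in $[0,6]$. Regret stays in its original units. Let $\langle u,v\rangle$ be the instance in which arm 1 always pays $u$ and arm 2 always pays $v$.

The true instance is $\langle6,5\rangle$, and the adversary's target is the worse arm, arm 2. The attack is a fixed schedule with one parameter.

---
**Algorithm 1:** Attack on $\langle6,5\rangle$

**Parameter:** an integer $k\ge1$

| Rounds | Reward shown for arm 1 | Reward shown for arm 2 |
|---|---|---|
| Phase 1: $1\le t\le 3k$ | 3 | 2 |
| Phase 2: $3k<t\le19k$ | 0 | 6 |
| No corruption: $t>19k$ | 6 | 5 |

---

The corruption level is $19k$. To choose $k$, call a pull of the worse arm a *mistake*. Let $r=r(T)$ be the largest expected number of mistakes in a clean run on $\langle u,v\rangle$, over distinct $u,v\in\{0,\dots,6\}$. There are finitely many such instances, so sublinear regret gives $r=o(T)$. We set

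$$
k=\lfloor\sqrt{rT}\rfloor+1,\qquad\text{so that}\qquad k=o(T)\quad\text{and}\quad r/k=o(1).
$$

## 4 Vulnerability of Mean Based Algorithms

The first sentence below is Theorem 1 of Xu et al. [2021]. The rest is the stronger form that we prove.

**Theorem 1.** *For every mean based algorithm with sublinear regret, there are an instance and an attack with corruption level $o(T)$ under which $\mathbb E R(T)=\Omega(T)$.*

*More precisely, if $T\ge20k$, then under Algorithm 1 the optimal arm is pulled at most $20k$ times with probability at least $1-6r/k$. Consequently $\mathbb E R(T)=(1/6-o(1))\,T$.*

The proof is in Appendix A.1, and the idea is as follows. In Phase 1 the algorithm collects many samples of value 3 from arm 1. In Phase 2, either it pulls arm 2 often and lifts that arm's mean to at least 5, or it pulls arm 1 often and drags that arm's mean below 1.

In the first case, arm 1 now looks no more attractive than in a clean run on $\langle4,5\rangle$. In the second, it looks no more attractive than in a clean run on $\langle1,2\rangle$. This remains true through the next $k$ pulls of arm 1. But those clean runs typically pull arm 1 at most $k$ times in total, so the attacked run never collects enough samples to recover.

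The probability bound holds for every integer $k$ with $1\le k\le T/20$. For example, taking $k=\lfloor12r\rfloor+1$ shows that $O(r+1)$ corrupted rounds already cause linear expected regret.

## A Appendix

### A.1 Proof for Theorem 1

*Proof.* We construct the attacked run together with clean runs on $\langle4,5\rangle$ and $\langle1,2\rangle$, all with horizon $T$. In each round, a run reads a uniform variable on $[0,1)$ and pulls arm 1 exactly when the variable is less than its current value of $p$. Let $(U_{j,\ell})_{j,\ell\ge0}$ be independent uniform variables.

- A clean run with counts $(n_1,n_2)$ reads $U_{n_1,n_2}$.
- Through round $19k$, the attacked run reads $U_{0,n_2}$ if $n_1=0$, and a fresh independent variable otherwise.
- After round $19k$, the attacked run reads $U_{j,n_2}$, where $j-1$ is the number of uncorrupted pulls of arm 1 it has made so far.

No run reads a variable twice, so each run has the correct distribution.

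**Step 1: a likely event.** In a clean run on $\langle u,v\rangle$ with distinct $u,v\in\{0,\dots,5\}$, each of the following has probability at most $r/k$:

- the worse arm is pulled more than $k$ times;
- the worse arm is not pulled in the first $k$ rounds.

The first bound is Markov's inequality. The probability of the second event does not depend on what the unpulled arm pays. If that arm paid 6, the event would entail $k$ mistakes, so Markov's inequality applies again.

Phase 1 is distributed as the start of a clean run on $\langle3,2\rangle$. Hence, with probability at least $1-6r/k$:

**(a)** both clean runs pull arm 1 within the first $k$ rounds, and at most $k$ times in all;

**(b)** the attacked run pulls arm 2 at least once and at most $k$ times in Phase 1.

Fix an outcome satisfying (a) and (b). The rest of the argument is deterministic.

**Step 2: the empirical means separate.** Let $(m,n)$ be the attacked run's counts after round $19k$. By (b), $m\ge2k$ and $n\ge1$. Put $(u,v)=(4,5)$ if $n\ge4k$, and $(u,v)=(1,2)$ otherwise. We claim that from then on,

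$$
\bar\mu_1\le u<v\le\bar\mu_2\qquad\text{as long as arm 1 has had at most $k$ uncorrupted pulls.} \tag{2}
$$

*Case $n\ge4k$.* The samples of arm 1 consist of at least $2k$ values that are at most 3, and at most $k$ sixes. So $\bar\mu_1\le(3\cdot2k+6k)/(3k)=4$. The samples of arm 2 consist of at most $k$ twos, at least $3k$ sixes, and any number of fives. So $\bar\mu_2\ge5$.

*Case $n<4k$.* Here $m>15k$, while the total reward of arm 1 is at most $3\cdot3k+6k=15k$. So $\bar\mu_1\le1$. Every sample of arm 2 is at least 2, so $\bar\mu_2\ge2$.

**Step 3: the attacked run cannot overtake the clean run.** By (a), the clean run on $\langle u,v\rangle$ pulls arm 2 at least $T-k$ times. For $0\le\ell<T-k$, let $(c_\ell,\ell)$ be its counts just before its $(\ell+1)$-st pull of arm 2. Then

$$
c_0\le c_1\le\dots\le k,\qquad\text{and}\qquad p(c_\ell,u,\ell,v)\le U_{c_\ell,\ell}\quad\text{whenever } c_\ell,\ell\ge1. \tag{3}
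$$

The attacked run always has $n_2\le T-m<T-k$, so $c_{n_2}$ is always defined.

We also have $c_n\ge1$. If $n\ge4k$, this follows from (a). Otherwise $v=2$, so until arm 1 is first pulled, the clean and attacked runs see the same rewards and read the same variables. They therefore first pull arm 1 in the same round of Phase 1, after at most $n$ pulls of arm 2.

We now show that, from the end of round $19k$ onward, the attacked run satisfies

$$
j\le c_{n_2}.
$$

Initially $j=1\le c_n$. A pull of arm 2 preserves the inequality, because $c_\ell$ is nondecreasing. A pull of arm 1 could break it only when $j=c_{n_2}$. In that situation $j\le k\le n_1$, so (2) holds, and (1) and (3) give

$$
p(n_1,\bar\mu_1,n_2,\bar\mu_2)\;\le\;p(j,u,n_2,v)\;\le\;U_{j,n_2}.
$$

Since $U_{j,n_2}$ is the variable that the attacked run reads, it pulls arm 2. The inequality is therefore preserved in every round.

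In particular $j\le k$ at the end, so arm 1 is pulled at most $19k+k=20k$ times. Each pull of arm 2 costs regret $1/6$, and so

$$
\frac T6\;\ge\;\mathbb E R(T)\;\ge\;\Bigl(1-\frac{6r}{k}\Bigr)\frac{T-20k}{6}\;=\;\Bigl(\frac16-o(1)\Bigr)T. \qquad\square
$$

**Remark 1.** Condition 3 could instead be read with the round $t$ fixed, so that lowering $n_1$ raises $n_2$ by the same amount. The theorem holds under this reading too. Let all three runs read a common uniform variable in each round, independently across rounds. Steps 1 and 2 are unchanged. After round $19k$, the clean run on $\langle u,v\rangle$ has $1\le n_1\le k$, while the attacked run has $n_1\ge2k$. So while (2) holds, the attacked run pulls arm 1 only in rounds in which that clean run does. There are at most $k$ such rounds, so by induction (2) holds to the end, and the same bound follows.
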